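\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\GG}{\mathcal G}
\newcommand{\EE}{\mathcal E}
\newcommand{\LL}{\mathcal L}
\newcommand{\TT}{\mathcal T}
\newcommand{\qq}{\mathbf q}
\DeclareMathOperator{\sgn}{sign}

\begin{document}
\title{\Large The Price of Unknown Rater Reliability in Model-free Rank Aggregation:
Lower Bounds and Plateaus of the Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each of $p$ raters ranks a nearly uniform random set of $L\le n/2$ out of $n$ items, using independent scores that satisfy weak stochastic transitivity. Zhang and Chen bound the Kendall's tau error of their maximum score estimator in terms of the margin of the least reliable rater. We determine how far this dependence can be improved when the raters have arbitrary margins and it is not known who has which. We prove a lower bound on the number of ratings needed to misorder at most a proportion $\epsilon\ge 1/n$ of the pairs. A computationally expensive estimator matches it up to constants and a factor $\log(e/\epsilon)$. The effective signal depends on the target accuracy. It can be as large as the mean squared margin for coarse targets, but it is of the order of the squared mean margin once $\epsilon\le L^{-2}$. As a result, the minimax risk can be a staircase. If a proportion $1/L$ of the raters are perfect and $n$ is large, it has plateaus at heights $(\log L)/L$ and $(\log L)/L^2$, along each of which the number of raters grows by a factor of nearly $L$. On the first plateau, the maximum score estimator is inconsistent in the worst case.
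\end{abstract}

{\small\noindent\textbf{Keywords:} Rater heterogeneity, multi-way comparison, Kendall's tau, minimax lower bound, weak stochastic transitivity}

\section{Introduction}

In rank aggregation, a global ordering of $n$ items is inferred from the partial orderings supplied by $p$ raters. Minimax rates are known, up to logarithmic factors, for the Plackett--Luce model \cite{hox}. They are also known for noisy sorting from pairwise comparisons \cite{bm,mwr}, where the better item wins with a probability bounded away from $1/2$. Zhang and Chen \cite{zc} extended the latter setting to multi-way comparisons by heterogeneous raters. They require only that the scores are independent and that each rater is more likely to order each pair correctly than incorrectly. Their maximum score estimator, MASTER, maximizes agreement with the observed comparisons.

Call the smallest gap between these two probabilities, over all pairs, the \emph{margin} of a rater. Suppose that every rater ranks $L$ items, so that an item receives $m=pL/n$ ratings on average. The bound of \cite{zc} on the proportion of discordant pairs is then at best of order $\log n/(mq_{\min}^2)$, where $q_{\min}$ is the smallest margin. One careless rater makes this bound vacuous. It is therefore natural to ask which feature of the margins $q_1,\dots,q_p$ governs the problem.

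Work on crowdsourced binary labels suggests two answers. Majority voting is governed by the squared mean $\bar q^{\,2}$, where $\bar q=p^{-1}\sum_kq_k$. Methods that learn the reliabilities can attain the mean square $p^{-1}\sum_kq_k^2$ \cite{kos,gz}. If a proportion $\alpha$ of the raters are perfect and the others guess, the two quantities are $\alpha^2$ and $\alpha$.

This paper shows that, in the model-free ranking problem, the answer depends on the accuracy sought. Sort the margins in decreasing order and define
\begin{equation}\label{eq:J}
J(M)=\bar q^{\,2}+\frac1p\sum_{k=1}^p q_k^2\min\Big\{1,\frac kp\,e^{q_k^2M}\Big\},\qquad M\ge0.
\end{equation}
Up to a factor of two, $J$ increases from the squared mean to the mean square. Informally, it is the information in one comparison by a rater who has been examined on $M$ others. We prove that, under nearly uniform sampling with $L\le n/2$, a proportion $\epsilon\ge1/n$ of discordant pairs is attainable if and only if
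\begin{equation}\label{eq:informal}
mJ(L\epsilon)\gtrsim1\qquad\text{and}\qquad mL\epsilon\,J(L^2\epsilon)\gtrsim1,
\end{equation}
up to constant factors in $\epsilon$ and a factor $\log(e/\epsilon)$ in the first condition.

The reason is that an unreliable rater may be flawless on all but a proportion $\epsilon$ of the pairs, and can then be examined only on those pairs. If they come from a few items whose positions are very uncertain, she answers about $L\epsilon$ independent questions about them. If they come from many items whose positions are slightly uncertain, she answers about $L^2\epsilon$.

The closest results are those of \cite{zc} and of Mao, Weed and Rigollet \cite{mwr}, who obtained the rate $\min\{1,1/(mq^2)\}$ for $L=2$ and a common margin $q$. The lower bounds in both papers use identically distributed raters. Rater-specific accuracies in a parametric ranking model are studied in \cite{jin}. The number of repeated comparisons per rater needed to rank by average utility is determined in \cite{as}. For binary labels, models in which accuracy depends on both worker and task appear in \cite{sbw,sl}. That more accurate observations can make inference harder is known from semirandom block models \cite{mpw}. We are not aware of an earlier characterization such as \eqref{eq:informal}.

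We make three contributions. First, we construct a family of score distributions that gives a lower bound for every list of margins. Second, we give an estimator showing that this bound is nearly sharp, and we deduce that the minimax risk can have two long plateaus. Third, we show that MASTER is inconsistent in the worst case when $1\le m\ll\bar q^{-2}$. Thus it can be greatly improved at coarse accuracy, whereas at accuracy $L^{-2}$ or finer no estimator gains more than a constant factor from unequal margins.

We write $[n]=\{1,\dots,n\}$, $S_n$ for the set of permutations of $[n]$, and $\tau(\pi,\sigma)$ for the number of pairs on which $\pi,\sigma\in S_n$ disagree. The letters $c,C$ denote positive constants that may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. Unless stated otherwise, they depend at most on the sampling constant $\delta$ below.

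Section~\ref{sec:main} presents the construction, the bounds and the estimator. Section~\ref{sec:ex} computes the minimax rate in two cases, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

\section{Main Results}\label{sec:main}

\subsection{Setting and proposed construction}

Rater $k$ has a latent score $y_{ik}$ for item $i$. We observe a subset $\CC_k\subseteq[n]$ and the signs $z_{ijk}=\sgn(y_{jk}-y_{ik})$ for $i,j\in\CC_k$. Ties are allowed. We use the two assumptions of \cite{zc}, with a common comparison size $L\ge2$.

\begin{assumption}[Extended weak stochastic transitivity]\label{ass:wst}
The scores $y_{ik}$, $i\in[n]$, $k\in[p]$, are independent. For some $\pi^*\in S_n$, we have $\E z_{ijk}>0$ for all $k$ whenever $\pi_i^*<\pi_j^*$.
\end{assumption}

\begin{assumption}[Nearly uniform sampling]\label{ass:design}
The sets $\CC_k$ have size $L$ and are independent of each other and of the scores. For a fixed $\delta\ge1$, every $k$ and every $\CC$ of size $L$, we have $\delta^{-1}\le\binom nL\Pr(\CC_k=\CC)\le\delta$.
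\end{assumption}

The margin of rater $k$ is $\min_{i\ne j}|\E z_{ijk}|$. A \emph{profile} is a vector $\qq$ with $1\ge q_1\ge\dots\ge q_p\ge0$. Let $\GG(\qq)$ be the class of distributions that satisfy both assumptions and in which, for each $l\in[p]$, at least $l$ raters have margin at least $q_l$. The class does not specify who these raters are. We study
\[
R(\qq)=\inf_{\check\pi}\sup_{G\in\GG(\qq)}\frac{\E_G\,\tau(\check\pi,\pi^*)}{n^2},
\]
where the infimum is over all estimators. Recall that $m=pL/n$. The function $J$ in \eqref{eq:J} is nondecreasing. Since $kq_k\le p\bar q$, we also have
\begin{equation}\label{eq:Jbasic}
p^{-2}\sum_k kq_k^2\le\bar q^{\,2},\qquad \bar q^{\,2}\le J(M)\le(1+e^M)\bar q^{\,2}.
\end{equation}

All our lower bounds come from the following \emph{reflection model}. Fix integers $1\le s\le w\le n/2$. Split $[n]$ into consecutive blocks of $2w$ items, the last of which may be incomplete, and let item $i$ be the $r_i$th item of block $b_i$. The last $s$ items of each complete block are \emph{movable}, and $S$ is the set of movable items. Given $\omega\in\{\pm1\}^S$ and $Q_1,\dots,Q_p\in(0,1]$, put
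\begin{equation}\label{eq:model}
y_{ik}=3nb_i+\xi_{ik}r_i .
\end{equation}
Here $\xi_{ik}=1$ for $i\notin S$. For $i\in S$, the $\xi_{ik}$ are independent signs with mean $\omega_iQ_k$. Let $\pi^\omega$ be the ranking of the numbers $3nb_i+\omega_ir_i$, with $\omega_i=1$ for $i\notin S$.

Items in different blocks are always ordered as in $\pi^\omega$. If $i$ and $j$ share a block and $r_i>r_j$, then $\sgn(y_{ik}-y_{jk})=\xi_{ik}$ and $\sgn(\pi^\omega_i-\pi^\omega_j)=\omega_i$. Hence Assumption~\ref{ass:wst} holds with $\pi^*=\pi^\omega$, and rater $k$ has margin exactly $Q_k$.

\begin{remark}[Connection with shuffling and crowdsourcing]
Within a block, each item in turn is put above or below all the previous ones. This is a biased version of the one-shelf shuffle \cite{dfh}. It embeds the binary labeling problem of \cite{kos} in a ranking problem with independent scores and a margin on every pair. The parameters $s$ and $w$ set the number of labels that a rater reveals and the cost of a wrong label.
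\end{remark}

\subsection{Minimax bounds}

Our main result is the following lower bound. Its proof uses only uniform sampling, and its constants are absolute.

\begin{theorem}\label{thm:lower}
Let $2\le L\le n/2$. For every profile $\qq$ and every $\epsilon\in[1/n,1]$,
\[
R(\qq)\ge c\,\epsilon\exp\Big(-Cm\min\big\{J(2L\epsilon),\ L\epsilon\,J(24L^2\epsilon)\big\}\Big).
\]
\end{theorem}

The next theorem shows that the two terms in the minimum are the only obstacles.

\begin{theorem}\label{thm:upper}
There are $c,C>0$ with the following property. Let $2\le L\le n$ and $\epsilon\in[1/n,1]$, and suppose that
\begin{equation}\label{eq:suff}
mJ(cL\epsilon)\ge C\log(e/\epsilon)\qquad\text{and}\qquad mL\epsilon\,J(cL^2\epsilon)\ge C.
\end{equation}
Then, under every $G\in\GG(\qq)$, the estimator $\tilde\pi$ of Section~\ref{sec:est} satisfies $\tau(\tilde\pi,\pi^*)<\epsilon n^2$ with probability at least $1-n^{-2}$. In particular, $R(\qq)\le2\epsilon$.
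\end{theorem}

\begin{remark}[Comparison of the two bounds]
Put $\Delta(\epsilon)=m\min\{J(L\epsilon),L\epsilon J(L^2\epsilon)\}$. If $\Delta(24\epsilon)\lesssim1$, then $R(\qq)\gtrsim\epsilon$. If $\Delta(c\epsilon)\ge C\log(e/\epsilon)$, then $R(\qq)\le2\epsilon$. This is the precise form of \eqref{eq:informal}. The logarithm cannot simply be deleted from \eqref{eq:suff}. Indeed, Theorem~\ref{thm:lower} applied at $\sqrt\epsilon$ shows that, for small $\epsilon$, the bound $R(\qq)\le2\epsilon$ forces $mJ(2L\sqrt\epsilon)\gtrsim\log(1/\epsilon)$.
\end{remark}

The estimator $\tilde\pi$ uses the profile but not $\epsilon$. The profile is not needed either, unless the number of raters is very large.

\begin{proposition}\label{prop:adapt}
If $p\le n^A$, then Theorem~\ref{thm:upper} holds for a single estimator that does not depend on $\qq$, with $C$ depending also on $A$.
\end{proposition}

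MASTER is any maximizer $\hat\pi$ of $\LL(\pi)=\sum_k\sum_{i<j\in\CC_k}z_{ijk}1\{\pi_i<\pi_j\}$. It gives all raters the same weight, which has the following cost.

\begin{proposition}\label{prop:master}
There is an absolute constant $c>0$ such that, if $m\ge1$ and $m\bar q^{\,2}\le c$, then $\E_G\,\tau(\hat\pi,\pi^*)\ge cn^2$ for some $G\in\GG(\qq)$.
\end{proposition}

\subsection{The estimator}\label{sec:est}

We discard a ranking when a coarse version of it loses a test against a coarse version of another ranking. Let $h=\lceil n/L\rceil$. Let $\TT$ consist of the subsets of $[n-1]$ of the form $\{t\}$, $\{t,t+h\}$, or $w\mathbb Z\cap[n-1]$ with $w\in[n]$. Thus $|\TT|\le3n$. For $T\in\TT$, define the coarsening $\pi^T$ by $\pi_i^T=|\{t\in T:t<\pi_i\}|$. For $x,x'\in\mathbb Z^n$, define the oriented graph
\[
H(x,x')=\{(i,j):x_i>x_j,\ x'_i<x'_j\}.
\]

Lemma~\ref{lem:test} constructs a statistic $\EE(H)$ that is large when the raters tend to put $j$ above $i$ for $(i,j)\in H$. It takes a matching of $H$ inside each $\CC_k$ and multiplies, over the raters, likelihood ratios averaged over the rater's unknown reliability. Each rater is therefore weighed only on the pairs in dispute.

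Put $\kappa(r)=r\log\{2e(1+n/r)\}$. We reject $\sigma\in S_n$ if, for some $\pi\in S_n$ and $T\in\TT$ with $\pi^T\ne\sigma^T$,
\begin{equation}\label{eq:reject}
\log\EE\big(H(\sigma^T,\pi^T)\big)\ge5\kappa\big(\|\sigma^T-\pi^T\|_1\big).
\end{equation}
Let $\tilde\pi$ be any ranking that is not rejected, or an arbitrary ranking if all are rejected.

\begin{remark}
Estimation by pairwise tests is due to Le Cam and Birg\'e \cite{birge}. Calibration by Markov's inequality is as in \cite{wrb}, and the use of local entropy to avoid a factor $\log n$ follows \cite{mwr}. The estimator requires exhaustive search, and its purpose is to show that Theorem~\ref{thm:lower} is nearly sharp.
\end{remark}

\section{Examples}\label{sec:ex}

\textbf{Fine accuracy.} In the following range, the minimax rate depends on the profile only through its mean.

\begin{proposition}\label{prop:fine}
For every profile with $L^2\le mL\bar q^{\,2}\le n$, we have $R(\qq)\asymp1/(mL\bar q^{\,2})$.
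\end{proposition}

Here a panel with a proportion $\alpha$ of perfect raters is, in the worst case, no better than a panel in which everyone has margin $\alpha$.

\medskip\noindent
\textbf{A few perfect raters.} At coarser accuracy, the risk can decrease in steps.

\begin{proposition}\label{prop:stairs}
Fix $\beta>0$ with $\beta\ne2$. Let $L\to\infty$, $n\ge L^{\beta+2}$ and $m\asymp L^\beta$. Let $q_k=1$ for $k\le\lceil p/L\rceil$ and $q_k=0$ otherwise. Then, with constants depending also on $\beta$,
\[
R(\qq)\asymp
\begin{cases}
1, & 0<\beta\le1,\\
(\log L)/L, & 1<\beta<2,\\
(\log L)/L^2, & 2<\beta<3,\\
L^{1-\beta}, & \beta\ge3.
\end{cases}
\]
\end{proposition}

For instance, raising the number of ratings per item from $L^{1.01}$ to $L^{1.99}$ improves the minimax risk by at most a constant factor. Raising it further to $L^{2.01}$ improves the risk by a factor of order $L$.

Both plateaus are caused by not knowing who the perfect raters are. If they were identified, Theorem~\ref{thm:upper} applied to them alone would give risk $O(L^{-\beta})$ for every $\beta>1$. By Proposition~\ref{prop:master}, the worst-case risk of MASTER stays bounded away from zero for every $\beta<2$, and hence along the whole first plateau.

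\section{Discussions}\label{sec:disc}

Weak stochastic transitivity does not link a rater's accuracy on one pair to her accuracy on another. We have measured the cost of this generality. A ranking of $L$ items reveals enough about its author to help at coarse accuracy, but not at accuracy $L^{-2}$ or finer.

Our two bounds differ by a factor $\log(e/\epsilon)$ in the first condition of \eqref{eq:suff}. This is a logarithmic gap in the number of ratings. Because the risk drops steeply after a plateau, it can be a larger gap in the risk, and for this reason Proposition~\ref{prop:stairs} excludes $\beta=2$. We have not treated unequal comparison sizes or fixed designs. We also do not know whether the guarantee of Theorem~\ref{thm:upper} can be attained in polynomial time.

\appendix
\section{Proof of Theoretical Results}

We use the inequalities $\tau(\pi,\sigma)\le\|\pi-\sigma\|_1\le2\tau(\pi,\sigma)$ of \cite{dg}.

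\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $q_p>0$. Otherwise, replace each $q_k$ by $\max\{q_k,\eta\}$, which shrinks the class, and let $\eta\downarrow0$. We apply Assouad's method to the model \eqref{eq:model} under uniform sampling. With $n'=\lfloor n/2\rfloor$, we consider two choices:
\[
\text{(I)}\quad w=n',\ s=\lceil\epsilon n'\rceil;\qquad\qquad
\text{(II)}\quad w=s=\lceil\epsilon n'\rceil .
\]
There are at least $n/(4w)$ complete blocks and $s\ge\epsilon n/3$, so $w|S|\ge\epsilon n^2/12$ in both cases.

Given an estimator $\check\pi$ and $i\in S$, let $\check\omega_i$ be the majority value of $\sgn(\check\pi_i-\check\pi_j)$ over the first $w$ items $j$ of the block of $i$, with ties broken arbitrarily. Then
\begin{equation}\label{eq:assouad}
\tau(\check\pi,\pi^\omega)\ge\frac w2\sum_{i\in S}1\{\check\omega_i\ne\omega_i\}.
\end{equation}

\textbf{The signs revealed by a rater.} Let $A_k$ be the set of items in $S\cap\CC_k$ that share their block with another item of $\CC_k$. The data of rater $k$ are a function of $\CC_k$ and $(\xi_{jk})_{j\in A_k}$. Fix $i\in S$. We claim that, for $t\in[0,1]$,
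\begin{equation}\label{eq:active}
\Pr(i\in A_k)\le\vartheta,\qquad
\E\big[(1+t)^{|A_k|-1}1\{i\in A_k\}\big]\le2\vartheta e^{tM},
\end{equation}
where $(\vartheta,M)=(L/n,\,L\epsilon)$ in case (I) and $(\vartheta,M)=(2L^2\epsilon/n,\,12L^2\epsilon)$ in case (II).

In case (I), condition on $i\in\CC_k$ and draw the other items one at a time. Each is movable with conditional probability at most $(s-1)/(n-L)\le\epsilon$, which gives \eqref{eq:active}.

In case (II), we have $2w-1\le2\epsilon n$. So the probabilities $\Pr(i,j\in\CC_k)$, over the other items $j$ in the block of $i$, sum to at most $\vartheta$. Condition on $i,j\in\CC_k$ and draw the other items one at a time. A draw enlarges $A_k$ only if it falls in an occupied block, and then by at most two. This has conditional probability at most $L(2w-1)/(n-L)\le4L\epsilon$. Since $(1+t)^2\le1+3t$, the conditional expectation of $(1+t)^{|A_k|-1}$ is at most $(1+t)(1+12tL\epsilon)^L$. This proves \eqref{eq:active}.

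\textbf{A rater of random type.} Let $l_0=\lceil p/32\rceil$. Let $K\in[l_0]$ have probabilities $\nu_l=16/p$ for $l<l_0$, so that $\nu_{l_0}\ge1/2$. Call rater $k$ \emph{random} if $Q_k=q_K$ for her own independent copy of $K$. For such a rater, put
\[
u=(\omega_j\xi_{jk})_{j\in A_k\setminus\{i\}},\qquad
\widehat Q=\E(Q_k\mid\CC_k,u),\qquad
I=\E\big[\widehat Q^2\,1\{i\in A_k\}\big].
\]
By symmetry, $I$ does not depend on $i$, $k$ or $\omega$. Also $I\le L/n\le1/2$. We need the following lemma, which is proved at the end of the Appendix.

\begin{lemma}\label{lem:info}
We have $I\le C\vartheta J(2M)$.
\end{lemma}

\textbf{The prior.} Let $\omega$ be uniform and let $k_0=\lceil4pI\rceil$. Give margin $Q_k=1$ to the raters $k\le k_0$, and let the remaining raters, if any, be random. Let $\Omega$ be the event that, for every $l$, at least $l$ raters have $Q_k\ge q_l$. On $\Omega$, the model belongs to $\GG(\qq)$.

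The requirement holds automatically for $l\le k_0$ and for $l\ge l_0$. For $k_0<l<l_0$, the number of random raters with $K\le l$ is binomial with mean at least $8l$. By Chernoff's bound, it is less than $l$ with probability at most $\exp\{l-8l(1-e^{-1})\}\le e^{-4l}$. Summing over $l>k_0$ gives $\Pr(\Omega^c)\le e^{-4k_0}/50$.

\textbf{Testing one sign.} To test $\omega_i$, reveal all other $\omega_j$ and all $\xi_{jk}$ with $j\in A_k$. The raters are independent given $\omega$. For a random rater, the law of $(\CC_k,u)$ does not depend on $\omega_i$. If $i\in A_k$, the conditional mean of $\xi_{ik}$ is $\omega_i\widehat Q$. The Hellinger affinity between her two laws is therefore
\[
\Pr(i\notin A_k)+\E\big[(1-\widehat Q^2)^{1/2}1\{i\in A_k\}\big]\ge1-I\ge e^{-2I}.
\]
For each rater $k\le k_0$, the affinity is $\Pr(i\notin A_k)\ge1/2$.

A test between two laws of affinity $a$ has average error at least $a^2/4$ \cite[Lemma 2.3]{tsy}. Hence
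\[
\Pr(\check\omega_i\ne\omega_i,\ \Omega)\ge\tfrac14\,4^{-k_0}e^{-4pI}-\tfrac1{50}e^{-4k_0}
\ge\tfrac15e^{-4k_0}\ge\tfrac15e^{-4-16pI}.
\]
The maximal risk over $\GG(\qq)$ is at least $n^{-2}\E[\tau(\check\pi,\pi^\omega)1_\Omega]$. By \eqref{eq:assouad}, this is at least $c\epsilon e^{-16pI}$. Lemma~\ref{lem:info} gives $pI\le CmJ(2L\epsilon)$ in case (I) and $pI\le CmL\epsilon J(24L^2\epsilon)$ in case (II). Taking the better case completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For an oriented graph $H$ on $[n]$, let $N(H)$ be the largest number of arcs in a subgraph in which every vertex meets at most $8h$ arcs. Put
\[
\mu(H)=2^{-18}\delta^{-2}L^2N(H)/n^2 .
\]
Call an arc $(i,j)$ \emph{correct} if $\pi_i^*<\pi_j^*$. We need two lemmas, whose proofs are deferred.

\begin{lemma}\label{lem:test}
For each $H$, there is a statistic $\EE(H)>0$ such that the following hold under every $G\in\GG(\qq)$.
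\begin{enumerate}
\item[(i)] If no arc of $H$ is correct, then $\E\,\EE(H)\le1$.
\item[(ii)] If every arc of $H$ is correct, then $\E[\EE(H)^{-1}]\le e^{-\Psi(H)}$, where
$\Psi(H)=c_1p\,\mu(H)J(\mu(H)/64)$ and $c_1>0$ depends only on $\delta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:geom}
If $\tau(\pi,\sigma)\ge\epsilon n^2$, then there is $T\in\TT$ for which $r=\|\sigma^T-\pi^T\|_1$ and $H=H(\sigma^T,\pi^T)$ satisfy one of the following:
\[
\text{(a)}\ \ r\ge\epsilon n/48\ \text{ and }\ N(H)\ge rh/192;\qquad
\text{(b)}\ \ 1\le r\le9n\ \text{ and }\ N(H)\ge\epsilon n^2/8 .
\]
\end{lemma}

Fix $T\in\TT$ and write $x^*=(\pi^*)^T$. Let $x\in\mathbb Z^n$ satisfy $\|x-x^*\|_1=r\ge1$. No arc of $H(x^*,x)$ is correct, and every arc of $H(x,x^*)$ is correct. By Lemma~\ref{lem:test} and Markov's inequality, each of the inequalities
\begin{equation}\label{eq:good}
\log\EE(H(x^*,x))<5\kappa(r),\qquad
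\log\EE(H(x,x^*))>\Psi(H(x,x^*))-5\kappa(r)
\end{equation}
fails with probability at most $e^{-5\kappa(r)}$.

The number of such $x$ is at most $2^r\binom{n+r}r\le e^{\kappa(r)}$. The function $\kappa$ is increasing, and $\kappa(r)\ge\max\{r,\log(2en)\}$. Hence \eqref{eq:good} holds for all $T$ and $x$, except with probability at most
\[
6n\sum_{r\ge1}e^{-4\kappa(r)}\le6n(2en)^{-3}\sum_{r\ge1}e^{-r}\le n^{-2}.
\]

When \eqref{eq:good} holds throughout, $\pi^*$ is not rejected. Let $\tau(\pi^*,\sigma)\ge\epsilon n^2$, and take $T$, $r$ and $H$ from Lemma~\ref{lem:geom} with $\pi=\pi^*$. By \eqref{eq:reject} and \eqref{eq:good}, $\sigma$ is rejected if $\Psi(H)\ge10\kappa(r)$.

In case (a), $\mu(H)\gtrsim Lr/n\gtrsim L\epsilon$. Thus $\Psi(H)\gtrsim r\,mJ(cL\epsilon)$, while $\kappa(r)\le6r\log(e/\epsilon)$. In case (b), $\mu(H)\gtrsim L^2\epsilon$. Thus $\Psi(H)\gtrsim n\,mL\epsilon J(cL^2\epsilon)$, while $\kappa(r)\le17n$. In both cases, \eqref{eq:suff} with a large enough $C$ gives $\Psi(H)\ge10\kappa(r)$.
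\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adapt}]
Let $q'_k=\lfloor pq_k\rfloor/p$, and let $J'$ be the corresponding function. Then $\GG(\qq)\subseteq\GG(\qq')$. We have $\bar q\le\bar q'+1/p$, and $q_k\le2q_k'$ unless $q_k<1/p$. Hence $J(M)\le4J'(4M)+3/p^2$. Since $m\le p$, both values of $J$ in \eqref{eq:suff} are at least $C/p\ge6/p^2$. So \eqref{eq:suff} for $J$ implies \eqref{eq:suff} for $J'$, with constants $4c$ and $C/8$.

For a given $H$, the statistic in the proof of Lemma~\ref{lem:test} has one of three forms, specified by $\bar q$, by an index $l$, or by a pair $(l,q_l)$. As $\qq'$ ranges over all rounded profiles, at most $5p^2$ statistics arise. Use their average in \eqref{eq:reject}. It satisfies (i), and it satisfies (ii) for $\qq'$ with $\Psi$ reduced by $\log(5p^2)\le(2A+1)\kappa(r)$. The preceding proof now applies with $10$ replaced by $11+2A$.
\end{proof}

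\begin{proof}[Proof of Proposition~\ref{prop:master}]
After raising any zero margins slightly, we may assume $q_p>0$ and $m\bar q^{\,2}\le2c\le1$. Use \eqref{eq:model} with uniform sampling, $s=w=\lfloor n/2\rfloor$, $Q_k=q_k$ and $\omega\equiv1$. Then $\pi^*$ is the identity.

\textbf{The maximal score is large.} For $i\in S$, put $n_{ik}=1\{i\in\CC_k\}\,|\CC_k\cap[i-1]|$ and $W_i=\sum_kn_{ik}\xi_{ik}$. For any $\omega'$, we have $\LL(\pi^{\omega'})-\LL(\pi^*)=-\sum_{i:\omega'_i=-1}W_i$. Therefore
\[
\LL(\hat\pi)-\LL(\pi^*)\ge\Gamma:=\sum_{i\in S}\max\{-W_i,0\}.
\]
We have $0\le\E W_i\le Lm\bar q$ and $\E W_i^2\ge\sum_k\E n_{ik}^2\ge mL^2/16$. Expanding the fourth moment gives $\E W_i^4\lesssim L^4(m^4\bar q^{\,4}+m^2+m)\lesssim L^4m^2$. By H\"older's inequality,
\[
\E|W_i|\ge(\E W_i^2)^{3/2}(\E W_i^4)^{-1/2}\gtrsim L\sqrt m .
\]
For small $c$, it follows that $\E\Gamma=\frac12\sum_i(\E|W_i|-\E W_i)\gtrsim nL\sqrt m$. Also $\E\Gamma^2\lesssim n^2L^2m$. By the Paley--Zygmund inequality, $\Pr(\Gamma\ge c_2nL\sqrt m)\ge c_2$ for an absolute constant $c_2>0$.

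\textbf{Rankings near $\pi^*$ have smaller scores.} Condition on the sets $\CC_k$. Let $X_\pi$ be $\LL(\pi)-\LL(\pi^*)$ minus its conditional mean. That mean is nonpositive, so $X_\pi\ge\LL(\pi)-\LL(\pi^*)$. Let $d(\pi,\sigma)$ be the proportion of the $D=p\binom L2$ compared pairs on which $\pi$ and $\sigma$ disagree.

Changing $y_{ik}$ changes $X_\pi-X_\sigma$ by at most twice the number of such pairs in $\CC_k$ that contain $i$. The squares of these bounds sum to at most $8LD\,d(\pi,\sigma)$. By McDiarmid's inequality, $X$ has sub-Gaussian increments in the pseudometric $C(LD\,d)^{1/2}$.

The sets $\{(i,j):\pi_i<\pi_j\}$ are traces of homogeneous halfspaces in $\mathbb R^n$, so they form a class of VC dimension at most $n$. Its covering number at radius $t$ in $d$ is therefore at most $e(n+1)(2e/t)^n$ \cite{haussler}. Dudley's entropy bound gives, for $\rho\in[0,1]$,
\[
\E\Big[\max_{d(\pi,\pi^*)\le\rho}X_\pi\,\Big|\,\CC_1,\dots,\CC_p\Big]
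\lesssim\sqrt{nLD}\,\rho^{1/4}\le nL\sqrt m\,\rho^{1/4}.
\]

For $\eta\in(0,1)$, let $\mathcal B=\{\pi:\tau(\pi,\pi^*)\le\eta^2n^2\}$ and $\rho=\max_{\pi\in\mathcal B}d(\pi,\pi^*)$. A ranking in $\mathcal B$ displaces at most $2\eta n$ items by more than $\eta n$. Each of its discordant pairs $(i,j)$ either contains one of these items or has $|i-j|\le2\eta n$.

Let $N_i$ be the number of raters of item $i$, so that $\E N_i^2\le2m^2$. By the Cauchy--Schwarz inequality, pairs of the first kind make up a proportion at most $2(nm)^{-1}(2\eta n\sum_iN_i^2)^{1/2}$ of the compared pairs. The expected proportion of compared pairs with $|i-j|\le2\eta n$ is at most $8\eta$. Thus $\E\rho\le12\sqrt\eta$, and $\E\max_{\mathcal B}X_\pi\lesssim nL\sqrt m\,\eta^{1/8}$.

For a small absolute $\eta$, Markov's inequality gives $\Pr(\max_{\mathcal B}X_\pi\ge c_2nL\sqrt m)\le c_2/2$. Hence $\Pr(\hat\pi\notin\mathcal B)\ge c_2/2$.
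\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fine}]
Put $X=mL\bar q^{\,2}$, and note that $L^2\le n$ implies $L\le n/2$. For the lower bound, take $\epsilon=1/X$ in Theorem~\ref{thm:lower}. Then $L^2\epsilon\le1$, so the exponent is bounded by \eqref{eq:Jbasic}.

For the upper bound, take $\epsilon=C'/X$ with $C'$ large. We may assume $X\ge C'$, since otherwise the claim is trivial. We have $J\ge\bar q^{\,2}$ and $m\bar q^{\,2}\ge\sqrt X\ge C\log(eX)$, so \eqref{eq:suff} holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stairs}]
Here $J(M)\asymp\min\{L^{-1},L^{-2}e^M\}$. All values of $\epsilon$ below lie in $[1/n,1]$ for large $L$, and $C'$ denotes a large constant.

For $\beta\le1$, take $\epsilon=1$ in Theorem~\ref{thm:lower}.

For $1<\beta<2$, the choice $\epsilon=(2-\beta)(\log L)/(2L)$ gives $mJ(2L\epsilon)\lesssim1$, which proves the lower bound. For $\epsilon=C'(\log L)/L$, both values of $J$ in \eqref{eq:suff} are of order $1/L$, so \eqref{eq:suff} holds.

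For $2<\beta<3$, the choice $\epsilon=(3-\beta)(\log L)/(48L^2)$ gives $mL\epsilon J(24L^2\epsilon)\lesssim L^{(\beta-3)/2}\log L\to0$. For $\epsilon=C'(\log L)/L^2$, both left-hand sides in \eqref{eq:suff} are at least of order $L^{\beta-2}$, so \eqref{eq:suff} holds.

For $\beta\ge3$, take $\epsilon=L^{1-\beta}$ in Theorem~\ref{thm:lower}, so that $J(24L^2\epsilon)\asymp L^{-2}$. Take $\epsilon=C'L^{1-\beta}$ in Theorem~\ref{thm:upper} and use $J\gtrsim L^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Put $x_l=q_l^2M$. Let $U=\{l<l_0:(l/p)e^{2x_l}\le1\}$ and $V=[l_0-1]\setminus U$. For a set $B$, write $\widehat Q_B=\E(q_K1\{K\in B\}\mid\CC_k,u)$. Then $\widehat Q\le q_{l_0}+\widehat Q_V+\widehat Q_U$, and $q_{l_0}\le32\bar q$. Jensen's inequality gives
\[
\E[\widehat Q_V^21\{i\in A_k\}]\le\frac{16\vartheta}p\sum_{l\in V}q_l^2\le16\vartheta J(2M).
\]

To bound $\widehat Q_U$, fix $\CC_k$ with $i\in A_k$. Let $P_l$ be the law of $|A_k|-1$ independent signs with mean $q_l$, and let $\Lambda_l=dP_l/dP_{l_0}$. For $0\le b\le a\le1$ with $b<1$, the $\chi^2$ divergence of a sign with mean $a$ from a sign with mean $b$ is $(a-b)^2/(1-b^2)\le a^2$. Hence
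\[
\E_{P_{l_0}}\Lambda_l^2\le(1+q_l^2)^{|A_k|-1},
\]
which also holds trivially when $q_{l_0}=1$.

The density of $u$ with respect to $P_{l_0}$ is $f=\sum_l\nu_l\Lambda_l\ge1/2$, and $\widehat Q_U=g/f$ with $g=\sum_{l\in U}\nu_lq_l\Lambda_l$. Thus $\E(\widehat Q_U^2\mid\CC_k)\le2\E_{P_{l_0}}g^2$. Averaging over $\CC_k$, and using Minkowski's inequality and \eqref{eq:active}, we obtain
\[
\E[\widehat Q_U^21\{i\in A_k\}]\le4\vartheta\Big(\frac{16}p\sum_{l\in U}q_le^{x_l/2}\Big)^2 .
\]

The indices with $x_l<1$ contribute at most $2p\bar q$ to the sum. For $j\ge0$, let $U_j=\{l\in U:2^j\le x_l<2^{j+1}\}$. Since $\sum_{l\in U_j}l\ge|U_j|^2/2$,
\[
\Big(\sum_{l\in U_j}q_le^{x_l/2}\Big)^2\le|U_j|^2\,\frac{2^{j+1}}M\,e^{2^j}
\le4e^{-2^j}\sum_{l\in U_j}l\,q_l^2e^{2x_l}.
\]
We have $\sum_{j\ge0}e^{-2^j}<1$ and $\sum_{l\in U}l\,q_l^2e^{2x_l}\le p^2J(2M)$. By the Cauchy--Schwarz inequality over $j$, the sets $U_j$ together contribute at most $2pJ(2M)^{1/2}$. Since $\bar q^{\,2}\le J(2M)$, the lemma follows.
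\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
If $H$ is empty, take $\EE=1$. Otherwise, write $\mu=\mu(H)$ and $M=\lceil\mu\rceil$. Say that rater $k$ \emph{participates} if $\CC_k$ contains a matching of $H$ with $M$ arcs. Let $\zeta_k$ be the probability of this event, and $\zeta$ its value under uniform sampling.

\textbf{Participation.} Take a subgraph $H'$ that attains $N(H)$. Draw $L$ items uniformly with replacement, and let $Z$ be the size of a largest matching of $H'$ among them. The drawn set can be coupled to lie inside a uniform set of size $L$.

Among the first $L'=2+\lfloor L/64\rfloor\le L$ draws, count the pairs that form an arc of $H'$ and are such that none of the other $L'-2$ draws is adjacent to either endpoint. These arcs form a matching. The endpoints of an arc have at most $16h\le32n/L$ neighbors in total, so the second requirement has conditional probability at least $1/2$. Hence
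\[
\E Z\ge\frac{L'(L'-1)N(H)}{2n^2}\ge2^{-13}\frac{L^2N(H)}{n^2}=16\mu_0,\qquad\mu_0:=2\delta^2\mu .
\]

Let $Z_a$ be the value of $Z$ when draw $a$ is omitted. Then $0\le Z-Z_a\le1$ and $\sum_a(Z-Z_a)\le2Z$, because $2Z$ draws suffice to exhibit a largest matching. Any nonnegative function of independent variables with these two properties satisfies $\Pr(Z\le\E Z-t)\le\exp\{-t^2/(4\E Z)\}$ for $0<t\le\E Z$ \cite[Theorem 1]{blm}. Taking $t=\E Z/2$ gives $\zeta\ge1-e^{-\mu_0}$.

By Assumption~\ref{ass:design}, $\zeta/\delta\le\zeta_k\le\delta\zeta$ and $1-\zeta_k\le\delta e^{-\mu_0}$. If $\mu_0\ge2\log\delta$, the last bound is at most $e^{-\mu}$. Otherwise, $\zeta_k\ge\mu_0/\{\delta(1+\mu_0)\}\ge\mu$. In both cases, $\zeta_k\ge1-e^{-\mu}$.

\textbf{The statistic.} For a participating rater, choose a matching of size $M$ as a function of $\CC_k$. Let $z_1,\dots,z_M$ be the values of $z_{ijk}$ on its arcs $(i,j)$. These are independent given $\CC_k$. Put $\Lambda_\theta=\prod_a(1+\theta z_a)$, and let $\phi$ be a convex combination of the $\Lambda_\theta$ with $\theta\in[0,1/2]$, the same for all raters. Let $\phi_k$ be its value for rater $k$, with $\phi_k=1$ if she does not participate. Define $\EE=\prod_k\phi_k$. Under (i), every $z_a$ has nonpositive mean, so $\E\,\EE\le1$.

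For (ii), relabel the raters so that rater $k$ has margin at least $q_k$. Write $\E_q$ for expectation under independent signs with mean $q$, and put $\psi(q)=\E_q\phi^{-1}$. The function $\phi^{-1}$ is convex and nonincreasing in each $z_a\in[-1,1]$. Hence $\psi$ is nonincreasing, and $\E(\phi_k^{-1}\mid\CC_k)\le\psi(q_k)$ for a participating rater, even when ties occur. Also
\begin{equation}\label{eq:inv}
\E_q\Lambda_\theta^{-1}=\Big(\frac{1-\theta q}{1-\theta^2}\Big)^M\le\exp\{M(2\theta^2-\theta q)\}.
\end{equation}
It remains to choose $\phi$ so that $\Phi:=-\log\E[\EE^{-1}]\gtrsim p\mu J(\mu/64)$.

If $\mu\le1$, then $M=1$, and we take $\phi=\Lambda_\theta$ with $\theta=\bar q/(2\delta^2)$. The equality in \eqref{eq:inv} gives
\[
\Phi\ge\sum_k\zeta_k\frac{\theta q_k-\theta^2}{1-\theta^2}\ge\frac{\zeta p\bar q^{\,2}}{4\delta^3}\gtrsim p\mu\bar q^{\,2}.
\]
This suffices by \eqref{eq:Jbasic}.

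From now on, let $\mu>1$, so that $M\le2\mu$. For $a\ge0$ and $0\le t\le\mu$,
\begin{equation}\label{eq:abstain}
\psi(q_k)\le e^{a-t}\quad\Longrightarrow\quad
\E\phi_k^{-1}\le e^a\{e^{-\mu}+(1-e^{-\mu})e^{-t}\}\le e^{a-t/2}.
\end{equation}
For the last step, note that the logarithm of the term in braces is convex in $t$ and vanishes at $t=0$. At $t=\mu$ it is at most $-\mu/2$, since $2e^{-\mu}-e^{-2\mu}\le e^{-\mu/2}$ for $\mu\ge1$.

Put $v_k=Mq_k^2/64$, so that $v_k\le\mu$. Split the indices with $v_k\ge4$ into the set $V$ where $(k/p)e^{3v_k}>1$ and the set $U$ of the others. Applying \eqref{eq:Jbasic} to the indices with $v_k<4$, we get
\begin{equation}\label{eq:three}
p\mu J(\mu/64)\le pMJ(M/64)\lesssim pM\bar q^{\,2}+\sum_{k\in V}v_k+\sum_{k\in U}\frac kp\,v_ke^{v_k}.
\end{equation}
For each term on the right, we give a choice of $\phi$ for which $\Phi$ is at least a constant multiple of that term. We then use the choice that belongs to the largest term.

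\textbf{First term.} Take $\phi=\Lambda_\theta$ with $\theta=\bar q/8$. By \eqref{eq:inv} and \eqref{eq:abstain},
\[
\Phi\ge pM(\theta\bar q/2-2\theta^2)=pM\bar q^{\,2}/32 .
\]

\textbf{Second term.} Let $l=\max V$, $\gamma=l/(2p)$ and $\theta_j=\min\{(2^j/M)^{1/2},1/2\}$. Take
\[
\phi=1-\gamma+\gamma\sum_{j\ge1}2^{-j}\Lambda_{\theta_j}.
\]
For $k\le l$, we have $v_k\ge4$ and $\gamma^{-1}\le2e^{3v_k}$. Choose $j$ with $v_k/2<2^j\le v_k$. Then
$M(\theta_jq_k-2\theta_j^2)=8(2^jv_k)^{1/2}-2^{j+1}\ge4.65\,v_k$.
Keeping only the $j$th term of $\phi$ gives $\psi(q_k)\le2v_ke^{-1.65v_k}\le e^{-v_k}$. For the other raters, $\phi_k^{-1}\le(1-\gamma)^{-1}\le e^{2\gamma}$. By \eqref{eq:abstain},
\[
\Phi\ge\frac12\sum_{k\le l}v_k-l\ge\frac14\sum_{k\in V}v_k .
\]

\textbf{Third term.} Choose $l\in U$ to maximize $l^2e^{3v_l}$, and write $v=v_l$. Take $\phi=1-\gamma+\gamma\Lambda_\theta$ with $\theta=q_l/8$ and $\gamma=le^v/(32p)$. Put $g=\gamma e^{2v}$, so that $g\le1/32$. For every rater,
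\[
\psi(q_k)\le\psi(0)=1+\E_0\frac{(\phi-1)^2}\phi\le1+2\gamma^2e^v=1+\frac{lg}{16p}.
\]
Under signs with mean $q_l$, Markov's inequality and \eqref{eq:inv} give $\Pr(\Lambda_\theta<e^{2v})\le e^{-4v}$. We always have $\phi^{-1}\le1+2\gamma$, and we have $\phi^{-1}\le1-(g-\gamma)/2$ when $\Lambda_\theta\ge e^{2v}$. Since $v\ge4$, it follows that $\psi(q_k)\le1-g/4$ for $k\le l$. By \eqref{eq:abstain},
\[
\Phi\ge\frac{lg}8-\frac{lg}{16}=\frac{l^2e^{3v_l}}{512\,p}.
\]
To compare this with \eqref{eq:three}, consider the indices $k\in U$ with $2^j\le v_k<2^{j+1}$, and let $l'$ be the largest of them. Their contribution to the third term is at most
\[
\frac{l'^2}p\,2^{j+1}e^{2^{j+1}}\le2^{j+1}e^{-2^j}\,\frac{l'^2e^{3v_{l'}}}p
\le2^{j+1}e^{-2^j}\,\frac{l^2e^{3v_l}}p .
\]
Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Put $d_i=|\pi_i-\sigma_i|$ and $F=\sum_id_i\ge\epsilon n^2$. Say that item $i$ \emph{crosses} $t$ if $\min\{\pi_i,\sigma_i\}\le t<\max\{\pi_i,\sigma_i\}$. Let $f(t)$ be the number of such items. Half of them cross in each direction. We have $\sum_tf(t)=F$ and $\|\sigma^T-\pi^T\|_1=\sum_{t\in T}f(t)$. Call item $i$ \emph{far} if $d_i>2h$.

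\textbf{Case I: $\max_tf(t)\ge h/4$.} Take $T=\{t\}$ for a maximizing $t$, so that $r=f(t)\ge F/n$. Then $H$ is complete bipartite with $r/2\ge h/8$ vertices on each side. It contains an $\lceil h/8\rceil$-regular subgraph on these vertices, so $N(H)\ge rh/16$. Thus (a) holds.

\textbf{Case II: $\max_tf(t)<h/4$ and $\sum_{i\text{ far}}d_i\ge F/16$.} For $1\le t\le n-1-h$, let $g(t)$ count the items that cross both $t$ and $t+h$. Summing over this range,
\[
\sum_tg(t)=\sum_i\max\{d_i-h,0\}\ge F/32,\qquad
\sum_t\{f(t)+f(t+h)+F/n\}\le3F .
\]
Hence, for some $t$, the set $T=\{t,t+h\}$ satisfies $96g(t)\ge r+F/n$. In particular, $r\ge2g(t)\ge\epsilon n/48$.

Since $r<h/2$, between $h/2$ and $h$ items have both of their ranks in $(t,t+h]$. Each of them is joined in $H$ to each of the $g(t)\le h$ items that cross both cuts. This subgraph has degrees at most $h$ and at least $g(t)h/2\ge rh/192$ arcs. Thus (a) holds.

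\textbf{Case III: $\sum_{i\text{ far}}d_i<F/16$.} A discordant pair satisfies $|\pi_i-\pi_j|\le d_i+d_j$. Charge it to the item with the larger displacement, so that item $i$ is charged at most $4d_i$ times. Then fewer than $F/4$ discordant pairs contain a far item. Since $\tau(\pi,\sigma)\ge F/2$, at least $F/4$ discordant pairs contain none. These have $|\pi_i-\pi_j|\le4h$, so they form a graph with degrees at most $8h$.

Let $w=\lceil F/(8n)\rceil$ and $T=w\mathbb Z\cap[n-1]$. At most $n(w-1)\le F/8$ pairs are tied in $\pi^T$ or in $\sigma^T$, and every other discordant pair gives an arc of $H$. Hence $N(H)\ge F/8$, and in particular $r\ge1$. Finally, $r\le\sum_i(d_i/w+1)\le9n$. Thus (b) holds.
\end{proof}

\begin{thebibliography}{99}
\bibitem{as} S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
\bibitem{birge} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42:273--325, 2006.
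\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart. On concentration of self-bounding functions. \emph{Electron. J. Probab.}, 14:1884--1899, 2009.
\bibitem{bm} M. Braverman and E. Mossel. Noisy sorting without resampling. In \emph{SODA}, 2008.
\bibitem{dfh} P. Diaconis, J. Fulman, and S. Holmes. Analysis of casino shelf shuffling machines. \emph{Ann. Appl. Probab.}, 23:1692--1720, 2013.
\bibitem{dg} P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. \emph{J. Roy. Statist. Soc. B}, 39:262--268, 1977.
\bibitem{gz} C. Gao and D. Zhou. Minimax optimal convergence rates for estimating ground truth from crowdsourced labels. arXiv:1310.5764, 2013.
\bibitem{hox} B. Hajek, S. Oh, and J. Xu. Minimax-optimal inference from partial rankings. In \emph{NeurIPS}, 2014.
\bibitem{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A}, 69:217--232, 1995.
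\bibitem{jin} T. Jin, P. Xu, Q. Gu, and F. Farnoud. Rank aggregation via heterogeneous Thurstone preference models. In \emph{AAAI}, 2020.
\bibitem{kos} D. R. Karger, S. Oh, and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. \emph{Oper. Res.}, 62:1--24, 2014.
\bibitem{mwr} C. Mao, J. Weed, and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. In \emph{Algorithmic Learning Theory}, 2018.
\bibitem{mpw} A. Moitra, W. Perry, and A. S. Wein. How robust are reconstruction thresholds for community detection? In \emph{STOC}, 2016.
\bibitem{sl} D. Shah and C. Lee Yu. Reducing crowdsourcing to graphon estimation, statistically. arXiv:1703.08085, 2017.
\bibitem{sbw} N. B. Shah, S. Balakrishnan, and M. J. Wainwright. A permutation-based model for crowd labeling: optimal estimation and robustness. arXiv:1606.09632, 2016.
\bibitem{tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
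\bibitem{wrb} L. Wasserman, A. Ramdas, and S. Balakrishnan. Universal inference. \emph{Proc. Natl. Acad. Sci. USA}, 117:16880--16890, 2020.
\bibitem{zc} H. Zhang and Y. Chen. Model-free rank aggregation in the presence of rater heterogeneity: a maximum score approach. arXiv:2510.06789, 2025.
\end{thebibliography}
\end{document}
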